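# Sharp exponents for the Frank–Wolfe algorithm on tame nonconvex and nonsmooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Frank–Wolfe algorithm minimizes an upper-$C^{1,\alpha}$ function, $0<\alpha\le1$, over a convex and compact set, the smallest of its first $k$ gaps is known to be $\mathcal O(k^{-\alpha/(1+\alpha)})$. We prove that the same algorithm, with the same stepsizes and arbitrary Clarke subgradients, has rate $\mathcal O(k^{-2\alpha/(2+\alpha)})$ on every problem definable in an o-minimal structure, and so on every semialgebraic problem. If the structure is polynomially bounded and the feasible set is a polytope, the rate is $\mathcal O(k^{-\alpha})$. For $\alpha=1$, the exponent $1/2$ thus becomes $2/3$ and $1$. We need no growth condition, genericity, or convexity of the objective. The exponents are independent of the dimension, although the constants are not. Examples show that neither exponent can be increased and that, for the short-step rule, the earlier exponent cannot be increased without an additional assumption.

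**Keywords** Frank–Wolfe Algorithm, Nonsmooth Optimization, Tame Optimization, Quantitative Sard Theorem.

## 1 Introduction

The Frank–Wolfe (FW) algorithm [9] handles constraints by minimizing one linear function per iteration. We study it on the problem

$$\min_{x\in X} f(x), \tag{1}$$

where $X\subset\mathbb R^n$ is convex and compact and $f$ is upper-$C^{1,\alpha}$, that is, a minimum of functions with $\alpha$-Hölder gradients. Progress at a point $x$ with subgradient $g$ is measured by the gap $\max_{z\in X}\langle g,x-z\rangle$. The best gap after $k$ iterations is $\mathcal O(k^{-1/2})$ if $f$ has a Lipschitz gradient [13], and this remains true when a convex function is subtracted from $f$ [11]. De Oliveira [7, Thm. 7] covered the whole upper-$C^{1,\alpha}$ class, with the rate $\mathcal O(k^{-\alpha/(1+\alpha)})$.

Faster rates for nonconvex problems have been obtained by (a) restricting the shape of the objective, since concavity [20] or piecewise star-convexity [8] gives $\mathcal O(1/k)$; (b) imposing a local growth condition [15]; or (c) combining descent steps with a grid search, which improves the exponent for smooth functions on a cube by an amount that vanishes as $n$ grows [3].

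For gradient and proximal methods there is another route, through tame geometry [2]. The result closest in spirit to ours is due to Josz [10]: under suitable boundedness and stepsize conditions, the smallest gradient norm along the gradient method is $o(1/k)$ for definable smooth functions. Such analyses rest on the finite length of the trajectory. FW trajectories can have infinite length even for a convex quadratic on a rectangle (see Section 4).

We measure instead the set of objective values at which the gap can be small. For tame problems this set consists of a few short intervals, and the algorithm cannot spend many iterations crossing them.

### Contributions and organization

Our main result, Theorem 6, concerns the unmodified algorithm of [7]. It gives the last two rows of the following table.

| Problem class (upper-$C^{1,\alpha}$ objective) | Best gap | Case $\alpha=1$ |
|---|---|---|
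| General [7] | $\mathcal O(k^{-\alpha/(1+\alpha)})$ | $k^{-1/2}$ |
| Definable in an o-minimal structure | $\mathcal O(k^{-2\alpha/(2+\alpha)})$ | $k^{-2/3}$ |
| Definable in a polynomially bounded structure, $X$ a polytope | $\mathcal O(k^{-\alpha})$ | $k^{-1}$ |

To our knowledge these rates are new even for general polynomial objectives. The theorem bounds the total number of iterations with a large gap, and it gives further rates on strongly convex tame sets. For semialgebraic problems, the extra constant in the two new rows depends only on $\alpha$, the dimension, and the number and degrees of the defining polynomials. We do not make it explicit, and it may be large; the dimension-free bound of [7] remains valid alongside ours.

Both new exponents are sharp. For the short-step rule the exponent in the first row is sharp as well, so some assumption like ours is unavoidable.

Two ideas are borrowed. Bounds on nearly critical values, and their transfer to smooth maps through Taylor polynomials, go back to Yomdin [19]. Following a definable curve through the level sets is the device behind Kurdyka's inequality [12]. Our estimate concerns the FW gap, for which general tame sets and polytopes behave differently.

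Section 2 proves this estimate. Section 3 derives the rates, including versions for arbitrary stepsizes, for objective values, and for $C^\infty$ data that need not be definable. Section 4 gives the lower bounds.

### Notation

We fix $\alpha\in(0,1]$ and write $p=1+\alpha$. The norm is Euclidean, $D>0$ is the diameter of $X$, and $\partial^{\mathtt C}f$ is the Clarke subdifferential. The number $G>0$ bounds $\|g\|$ for all $g\in\partial^{\mathtt C}f(x)$ and $x\in X$. A single point counts as an interval.

## 2 Main definitions, tameness and nearly stationary values

We use the upper-$C^{1,\alpha}$ property [6] in the form of [7, Eq. (3)]. On an open set containing $X$,

$$f(x)=\min_{u\in U}F(x,u), \tag{2}$$

where $U$ is compact, $F$ and $\nabla_xF$ are jointly continuous, and $\|\nabla_xF(y,u)-\nabla_xF(x,u)\|\le\ell\|y-x\|^\alpha$ whenever $u$ attains the minimum at $x$ or at $y$. The set $\partial^{\mathtt C}f(x)$ is then the convex hull of the active gradients, and the proof of [7, Lem. 5] shows that

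$$f(y)\le f(x)+\langle g,y-x\rangle+\frac{\ell}{p}\|y-x\|^p\qquad\text{for all }x,y\in X,\ g\in\partial^{\mathtt C}f(x). \tag{3}$$

▶ **Definition 1.** *An o-minimal structure consists of a Boolean algebra of subsets of $\mathbb R^n$ for each $n$, whose members are called definable. The collection must contain the semialgebraic sets and be stable under products and coordinate projections, and every definable subset of $\mathbb R$ must be a finite union of intervals. A map is definable if its graph is. The structure is polynomially bounded if every definable function on $(0,\infty)$ is $\mathcal O(t^N)$ as $t\to\infty$, for some $N$.*

▶ **Definition 2.** *A family of functions $\varphi_a:Y_a\to\mathbb R$, with $Y_a\subset\mathbb R^n$ and a finite-dimensional parameter $a$, is tame if $\{(a,x,\varphi_a(x)):x\in Y_a\}$ is definable in some o-minimal structure. It is tame polyhedral if, in addition, the structure is polynomially bounded and every $Y_a$ is a polytope. Problem (1) is tame, or tame polyhedral, if $f|_X$ belongs to such a family.*

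The word "polyhedral" refers to the feasible set only. The semialgebraic sets form a polynomially bounded structure. A larger one contains all real powers and all analytic functions restricted to compact boxes [14, 17]. Functions on subsets of $\mathbb R^n$ whose graphs are described by a bounded number of polynomials of bounded degree form a single tame family.

We need three standard facts; see [16, Chaps. 1, 3, 6, 7] and [17].

- **(F1)** A set described by a first-order formula involving definable sets is definable. In particular, derivatives of a definable family form a definable family.
- **(F2)** If $S\subset\mathbb R^l\times\mathbb R^n$ is definable, there is a definable map on its projection to $\mathbb R^l$ whose graph lies in $S$.
- **(F3)** For a definable family of functions $\psi_a:V_a\to\mathbb R$ with $V_a\subset\mathbb R$, there is $N$ such that every $V_a$ splits into at most $N$ points and open intervals. On each open interval, $\psi_a$ is $C^2$, monotone, and of constant sign (positive, negative or zero).

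Call $g$ a *supergradient* of $\varphi:Y\to\mathbb R$ at $x$ if $\varphi(y)\le\varphi(x)+\langle g,y-x\rangle+o(\|y-x\|)$ as $y\to x$ in $Y$. By (3), Clarke subgradients of $f$ are supergradients of $f|_X$. For $\epsilon,\gamma>0$, define the set of nearly stationary values

$$V(\epsilon,\gamma):=\Big\{\varphi(x):\ \varphi\text{ has a supergradient }g\text{ at }x\in Y\text{ with }\|g\|\le\gamma,\ \sup_{z\in Y}\langle g,x-z\rangle\le\epsilon\Big\}.$$

▶ **Theorem 3.** *For every tame family there is $K\ge1$ with the following property. For each member $\varphi:Y\to\mathbb R$, each $D>0$ with $\operatorname{diam}Y\le D$, and all $\epsilon,\gamma>0$, the set $V(\epsilon,\gamma)$ is a union of at most $K$ intervals of length at most $K\sqrt{\gamma D\epsilon}$. If the family is tame polyhedral, their length is also at most $K\epsilon$.*

**Proof.** We may assume $\epsilon\le\gamma D$, because a larger $\epsilon$ gives the same set. By (F1) and (F2), we can choose for each $v\in V(\epsilon,\gamma)$ a point $x(v)$ witnessing this membership, definably in $(a,\epsilon,\gamma,v)$. By repeated use of (F3), the set $V(\epsilon,\gamma)$ splits into a uniformly bounded number of points and open intervals such that, on each open interval, $x(\cdot)$ is $C^2$ and every $|x_i''|$ is monotone.

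Let $I$ be a bounded open subinterval of one piece, with length $\lambda$ and midpoint $v$. It suffices to bound $\lambda$. Let $g$ be a supergradient at $x(v)$ as in the definition of $V(\epsilon,\gamma)$. For small $h$ of either sign,

$$h=\varphi(x(v+h))-\varphi(x(v))\le h\langle g,x'(v)\rangle+o(|h|).$$

Therefore

$$\langle g,x'(v)\rangle=1. \tag{4}$$

*General case.* Let $|w-v|<\lambda/4$. By monotonicity, $|x_i''|\ge|x_i''(w)|$ on one of the intervals $[w-\lambda/4,w]$ and $[w,w+\lambda/4]$, both of which lie in $I$. The second difference of $x_i$ on that interval, with step $\lambda/8$, has absolute value at least $(\lambda/8)^2|x_i''(w)|$ and at most $2D$. Hence $\|x''(w)\|\le128\sqrt n\,D/\lambda^2$.

If $\lambda>8\epsilon$, we test the gap at $z=x(v-2\epsilon)\in Y$. Taylor's formula and (4) give

$$\epsilon\ge\langle g,x(v)-x(v-2\epsilon)\rangle\ge2\epsilon-\frac{256\sqrt n\,\gamma D\epsilon^2}{\lambda^2},$$

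so $\lambda\le16n^{1/4}\sqrt{\gamma D\epsilon}$. The same bound holds if $\lambda\le8\epsilon$, since $\epsilon\le\gamma D$.

*Polyhedral case.* The vertex sets form a definable family of finite sets, so their cardinalities are uniformly bounded (apply (F3) to their coordinate projections). Thus, for a fixed $m$, each $Y$ equals $\{x:s_j(x)\ge0,\ j=1,\dots,m\}$ with $s_j$ affine. We append the coefficients of the $s_j$ to the parameters and put $\psi_j=s_j\circ x$. After refining the partition by (F3), on $I$ each $\psi_j$ either vanishes identically, or is positive with $|\psi_j'|/\psi_j$ monotone.

We claim that there is $K_0>0$, depending only on the family, such that $M\le K_0$ whenever some $\psi_j$ is positive and $C^1$ on an interval $[v_1,v_2]$ and satisfies

$$(v_2-v_1)|\psi_j'|\ge M\psi_j\quad\text{on }[v_1,v_2].$$

Otherwise such parameters, index and interval exist for every $M>0$, and (F2) selects them definably in $M$. Since $\psi_j'$ does not vanish on the interval, integration gives $|\log\psi_j(v_2)-\log\psi_j(v_1)|\ge M$. The definable function

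$$M\mapsto \frac{\psi_j(v_2)}{\psi_j(v_1)}+\frac{\psi_j(v_1)}{\psi_j(v_2)}$$

is then at least $e^M$. This contradicts polynomial boundedness and proves the claim.

Apply the claim on $[v-\lambda/4,v]$ or $[v,v+\lambda/4]$, according to the direction of monotonicity. We obtain $\lambda|\psi_j'(v)|\le4K_0\psi_j(v)$, which is also true if $\psi_j\equiv0$ on $I$. Hence $z=x(v)-\frac{\lambda}{4K_0}x'(v)$ satisfies $s_j(z)\ge0$ for all $j$ and belongs to $Y$. By (4), $\epsilon\ge\langle g,x(v)-z\rangle=\lambda/(4K_0)$. ◀

## 3 The Frank–Wolfe algorithm on tame problems

**Algorithm 1** Frank–Wolfe

1. Choose $x^0\in X$. For $k=0,1,2,\dots$, repeat steps 2–4.
2. Take any $g^k\in\partial^{\mathtt C}f(x^k)$ and any $z^k\in\arg\min_{z\in X}\langle g^k,z\rangle$.
3. Put $d^k=z^k-x^k$ and $\theta_k=-\langle g^k,d^k\rangle$. If $\theta_k=0$, return the Clarke-stationary point $x^k$.
4. Choose $\tau_k\in(0,1]$ and put $x^{k+1}=x^k+\tau_kd^k$.

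In this section we assume that the algorithm does not terminate, and we write $\underline\theta_k=\min_{j\le k}\theta_j$. The following lemma turns a cover of the objective values into a bound on the iterations.

▶ **Lemma 4.** *Let $J$ be a set of consecutive indices such that, for some $\mu\in(0,1]$ and weights $w_j\in[0,1]$,*

$$f(x^{j+1})\le f(x^j)-\mu w_j\theta_j\quad\text{for all }j\in J. \tag{5}$$

*Let $S\subset J$ satisfy $\theta_j>\epsilon>0$ for all $j\in S$. If $K$ intervals of length at most $\lambda$ cover $\{f(x^j):j\in S\}$, then $\sum_{j\in S}w_j\le K\big(1+\lambda/(\mu\epsilon)\big)$.*

**Proof.** Let $j_1<\dots<j_r$ be indices in $S$ whose values lie in the same interval. The values are nonincreasing on $J$, so $\mu\epsilon\sum_{i<r}w_{j_i}\le f(x^{j_1})-f(x^{j_r})\le\lambda$. Add $w_{j_r}\le1$ and sum over the intervals. ◀

The trivial cover by $[\min_Xf,f(x^0)]$ leads to the exponent of [7]. Theorem 3 supplies a better cover for the index set

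$$S(\epsilon,\gamma):=\{j\in J:\ \epsilon<\theta_j\le2\epsilon,\ \|g^j\|\le\gamma\},$$

whose values lie in $V(2\epsilon,\gamma)$. This index set is empty unless $\epsilon<\gamma D$. With $\kappa_0=3K^2/\mu$, inequality (5) therefore implies

$$\sum_{j\in S(\epsilon,\gamma)}w_j\le\begin{cases}\kappa_0\sqrt{\gamma D/\epsilon}&\text{for a tame family,}\\ \kappa_0&\text{for a tame polyhedral family.}\end{cases} \tag{6}$$

The results of this section follow from these estimates, and their proofs are in the Appendix. The first is the counterpart of [7, Thm. 6], where the sum of the stepsizes appears in the denominator to the first power.

▶ **Theorem 5.** *Let $f$ satisfy (2) and let problem (1) belong to a tame family. There is $\kappa$, depending only on the family and $\alpha$, such that for arbitrary stepsizes and all $0\le i\le k$,*

$$\min_{i\le j\le k}\theta_j\le\max\Big\{\ell D^p\max_{i\le j\le k}\tau_j^\alpha,\ \frac{\kappa GD}{T^2}\Big\},\qquad\text{where } T=\sum_{j=i}^k\tau_j.$$

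*For a tame polyhedral family, the second term can be replaced by $2^{1-T/\kappa}GD$.*

Taking $i=\lfloor k/2\rfloor$ shows that the preset steps $\tau_j=(j+1)^{-2/(2+\alpha)}$ give $\underline\theta_k=\mathcal O(k^{-2\alpha/(2+\alpha)})$.

For the main theorem we consider three rules, of which the first two are those of [7, Thm. 7].

- **(i)** Short step: $\tau_k=\bar\tau_k:=\min\big\{1,\ (\theta_k/(\ell\|d^k\|^p))^{1/\alpha}\big\}$.
- **(ii)** Exact line search: $\tau_k\in\arg\min_{\tau\in[0,1]}f(x^k+\tau d^k)$.
- **(iii)** Armijo: $\tau_k$ is the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $f(x^k+\tau d^k)\le f(x^k)-\tau\theta_k/2$.

By (3), rule (i) decreases $f$ by at least $\frac\alpha p\bar\tau_k\theta_k$, and hence so does rule (ii). Also by (3), every $\tau\le2^{-1/\alpha}\bar\tau_k$ passes the Armijo test. All three rules thus satisfy

$$f(x^{k+1})\le f(x^k)-\mu\bar\tau_k\theta_k,\qquad\mu:=2^{-2-1/\alpha}\le\alpha/p. \tag{7}$$

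We call $X$ *strongly convex* if there is $\nu>0$ such that $\langle g,x-z\rangle\ge\nu\|g\|\|x-z\|^2$ for all $g\in\mathbb R^n$, $x\in X$ and $z\in\arg\min_X\langle g,\cdot\rangle$. Euclidean balls and ellipsoids are examples.

▶ **Theorem 6.** *Let $f$ satisfy (2), let problem (1) belong to a tame family, and run Algorithm 1 with rule (i), (ii) or (iii). Let $N(\epsilon)$ be the total number of indices $k$ with $\theta_k>\epsilon$, and let $M=\max\{GD,\ell D^p\}$. There is $\kappa$, depending only on the family and $\alpha$, such that the following hold for all $x^0\in X$, $k\ge0$ and $0<\epsilon\le GD$.*

*(a) In all cases,*

$$N(\epsilon)\le\kappa\sqrt{\frac{GD}{\epsilon}}\,\Big[1+\Big(\frac{\ell D^p}{\epsilon}\Big)^{1/\alpha}\Big]\qquad\text{and}\qquad\underline\theta_k\le\frac{\kappa M}{(k+1)^{2\alpha/(2+\alpha)}}.$$

*(b) If the family is tame polyhedral,*

$$N(\epsilon)\le\kappa\Big[\log_2\frac{2GD}{\epsilon}+\Big(\frac{\ell D^p}{\epsilon}\Big)^{1/\alpha}\Big]\qquad\text{and}\qquad\underline\theta_k\le\frac{\kappa M}{(k+1)^{\alpha}}.$$

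*(c) If $X$ is strongly convex, then $\underline\theta_k=\mathcal O(k^{-\alpha})$. If also $0\notin\partial^{\mathtt C}f(x)$ for all $x\in X$, then $\underline\theta_k=\mathcal O(k^{-2\alpha})$. In this item the constants depend on the problem.*

The proof uses the update only through (7), which has two further consequences.

- For tame finite minima, the bounds hold for Algorithm 2 of [7], taking for $g^k$ the active gradient with the largest gap. Then $\theta_k$ is the directional-stationarity residual in that algorithm's stopping test.
- For concave $f$, inequality (3) holds with every $\ell>0$. On tame problems, item (a) with rule (ii) then gives $\underline\theta_k=\mathcal O(1/k^2)$, compared with the general $\mathcal O(1/k)$ bound for concave objectives [20].

The objective values also converge at a rate, along the whole sequence.

▶ **Corollary 7.** *In the setting of Theorem 6, let $f_\infty=\lim_kf(x^k)$. Then $f(x^k)-f_\infty=\mathcal O(k^{-\alpha/(2+\alpha)})$. For a tame polyhedral problem, $f(x^k)-f_\infty=\mathcal O(k^{-\alpha})$. The constants may depend on the problem and on the run.*

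Smoothness can replace definability at an arbitrarily small cost in the exponent.

▶ **Theorem 8.** *Let $f=\Psi\circ H$, where $H:\mathbb R^n\to\mathbb R^m$ is $C^\infty$, and $\Psi:\mathbb R^m\to\mathbb R$ is definable in an o-minimal structure and upper-$C^{1,\alpha}$ around a closed ball whose interior contains $H(X)$. Assume that $X$ either is definable in the same structure, or is given by finitely many inequalities $c_i(x)\le0$, with $c_i:\mathbb R^n\to\mathbb R$ convex and $C^\infty$, that admit a Slater point. Then, under rule (i), (ii) or (iii),*

$$\underline\theta_k=\mathcal O(k^{-\rho})\quad\text{for every }\rho<\frac{2\alpha}{2+\alpha}.$$

*If $X$ is a polytope and the structure is polynomially bounded, this holds for every $\rho<\alpha$.*

For example, a minimum of finitely many $C^\infty$ functions over a polytope has $\underline\theta_k=\mathcal O(k^{-\rho})$ for every $\rho<1$.

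## 4 Sharpness of the exponents

Both examples below use a coordinate that zigzags and keeps the steps short, as in the classical lower bound of Canon and Cullum [4]. In the second, the iterates must also travel along a curved boundary. Set

$$X=Y\times[-1,1],\qquad f(u,y)=\phi(u)+12|y|^p,$$

with one of the following choices.

- **(A)** $Y=[0,1]$ and $\phi(u)=u$.
- **(B)** $Y$ is the closed unit disk in $\mathbb R^2$ and $\phi(u)=\frac12(1-\|u\|^2)+\frac1qu_2^q$, with $q\ge4$ even.

These objectives are nonnegative on $X$ and of class $C^{1,\alpha}$. They are definable in a polynomially bounded structure, and they are polynomials when $\alpha=1$.

▶ **Theorem 9.** *Run Algorithm 1 with rule (i), (ii) or (iii), taking each $z^k$ to be an extreme point of $X$. In each example there are $x^0\in X$ and $c_0>0$ such that, for all $k\ge1$,*

$$\theta_k\ge c_0k^{-\alpha}\ \text{ in (A)},\qquad\theta_k\ge c_0k^{-\rho_q}\ \text{ in (B)},\qquad\rho_q:=\frac{2\alpha(q-1)}{(2+\alpha)q-2(1+\alpha)}.$$

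*Since $\rho_q\to2\alpha/(2+\alpha)$ as $q\to\infty$, the exponents in Theorem 6(a) and (b) cannot be increased.*

**Proof.** We drop the index $k$ when discussing one iteration, mark the next iterate by $+$, and write $v=f(x)$.

*Step 1: the steps are short.* The last coordinate of $d$ has absolute value $1+|y|$, and

$$\theta=\theta^u+12p|y|^\alpha(1+|y|),$$

where $\theta^u\ge0$ is the gap of $\phi$ over $Y$. We claim that $\tau^\alpha\le\theta$. This is clear if $\tau\le4|y|$. Otherwise $|y^+|\ge\tau-|y|\ge|y|+\tau/2$, so $|y^+|^p-|y|^p\ge\tau^p/4$. Since $\phi+\frac12\|\cdot\|^2$ is convex and $\operatorname{diam}Y\le2$, we also have $\phi(u^+)-\phi(u)\ge-\tau\theta-2\tau^2$. Hence

$$0\ge v^+-v\ge-\tau\theta-2\tau^2+3\tau^p\ge-\tau\theta+\tau^p,$$

which proves the claim. It follows that $\bar\tau$ is at least a constant multiple of $\tau$. By (7), there is $c\in(0,1]$, independent of $x^0$, with

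$$v-v^+\ge c\tau\theta\ge c\tau^p. \tag{8}$$

*Step 2: a slowly decreasing variable.* We find $t_k>0$ such that

$$v_k\le2t_k^q,\qquad0\le t_k-t_{k+1}\le2\tau_kt_k^b,\qquad t_{k+1}\ge t_k/2, \tag{9}$$

where $q=b=1$ in (A) and $b=q-1$ in (B).

In (A), let $t=u$ and start at $(t_0,0)$. Then $t^+=(1-\tau)t$ and $\theta\ge t$. Since $v\le t_0$ throughout, a small $t_0$ ensures that $|y|\le c/2$ and $\tau\le\theta^{1/\alpha}\le1/2$ at every iteration. In particular $c\theta\ge24|y|^p=2(v-t)$. If $v\le2t$, then (8) gives

$$v^+\le(1-2\tau)v+2\tau t\le2t^+.$$

This proves (9) by induction.

In (B), let $t=u_2/u_1$ and start at $y=0$, $u=(1,t_0)/\sqrt{1+t_0^2}$, with $t_0>0$ small. Assume inductively that $u_1,u_2>0$, $t\le t_0$ and $v\le2t^q$. Then $\|u\|^2\ge1-2v$ forces $u_1\ge1/2$, so $t/2\le u_2\le t$. The vector

$$w=-\nabla\phi(u)=(u_1,\ u_2-u_2^{q-1})$$

has positive entries and satisfies $1/2\le\|w\|\le1$. From $u^+=(1-\tau)u+\tau w/\|w\|$ we see that $u^+$ has positive entries and

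$$t^+=t\,(1-\omega u_2^{q-2}),\qquad\omega=\frac{\tau}{(1-\tau)\|w\|+\tau}\le\min\{1,2\tau\}.$$

This gives the last two parts of (9).

Next, $\theta^u=\|w\|-\langle w,u\rangle\ge\|w\|(1-\|u\|)\ge(1-\|u\|^2)/4$, and therefore $\theta\ge(v-t^q)/2$. Provided $8qt_0^{q-2}\le c$, inequality (8) yields

$$v^+\le2t^q-\frac c2\tau t^q\le2t^q-4q\tau t^{2q-2}\le2(t^+)^q,$$

which closes the induction. We also record that

$$\theta\ge\|w\|\|u\|-\langle w,u\rangle=\frac{(u_1u_2^{q-1})^2}{\|w\|\|u\|+\langle w,u\rangle}\ge2^{-2q-1}t^{2q-2}. \tag{10}$$

*Step 3: counting iterations.* Suppose $t_k\le t_0/2$, and let $j<k$ be the last index with $t_j\ge2t_k$. Then $t_j\le2t_{j+1}<4t_k$. By (8) and (9), $\sum_{i\ge j}\tau_i^p\le2t_j^q/c$. Hölder's inequality now gives

$$\frac{t_j}{2}\le t_j-t_k\le2t_j^b\sum_{i=j}^{k-1}\tau_i\le2t_j^b\,k^{\alpha/p}\Big(\frac{2t_j^q}{c}\Big)^{1/p}.$$

Thus $t_k\ge c_1k^{-\alpha/(p(b-1)+q)}$ for some $c_1>0$. After decreasing $c_1$, this also holds when $t_k>t_0/2$. Combine it with $\theta_k\ge t_k$ in (A) and with (10) in (B). ◀

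In both examples $\theta_k\to0$, so $t_k\to0$, and $f(x^k)$ is comparable to $t_k^q$. The exponents of Corollary 7 are therefore sharp too. In (A), the convergence $t_k\to0$ forces $\sum_k\tau_k=\infty$. As $\|d^k\|\ge1$, the trajectory has infinite length.

Our last result shows that the exponent of [7] is the right one under (2) alone. Its proof, given in the Appendix, uses a fractal valley in the spirit of Whitney's example [18]. We establish it only for rule (i).

▶ **Proposition 10.** *For each $\alpha\in(0,1]$ there is a dimension $n$ with the following property. Let $X\subset\mathbb R^n$ be convex and compact with nonempty interior, and let $\rho>\alpha/(1+\alpha)$. There are a function $f$ satisfying (2), a point $x^0\in X$ and $c_0>0$ such that Algorithm 1, with rule (i) and an oracle returning active gradients, has $\theta_k\ge c_0(k+1)^{-\rho}$ for all $k$.*

## A Appendix

### A.1 Proof of Theorem 5

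Let $J=\{i,\dots,k\}$ and suppose that $\min_J\theta_j$ exceeds the first term of the bound. Take $\epsilon$ strictly between these two numbers. By (3), for $j\in J$,

$$f(x^{j+1})\le f(x^j)-\tau_j\theta_j+\frac1p\tau_j\epsilon\le f(x^j)-\frac\alpha p\tau_j\theta_j.$$

So (5) holds with $w_j=\tau_j$. The sets $S(2^l\epsilon,G)$, $l\ge0$, partition $J$, and at most $\log_2(2GD/\epsilon)$ of them are nonempty. Summing (6) gives $T\le4\kappa_0\sqrt{GD/\epsilon}$ in general, and $T\le\kappa_0\log_2(2GD/\epsilon)$ in the polyhedral case. Solve for $\epsilon$ and let $\epsilon\uparrow\min_J\theta_j$. ◀

### A.2 Proof of Theorem 6

By (7), inequality (5) holds for all indices, with $w_j=\bar\tau_j$. On $S(\epsilon,G)$ we have $1/\bar\tau_j\le1+(\ell D^p/\epsilon)^{1/\alpha}$. Hence

$$|S(\epsilon,G)|\le\Big[1+\Big(\frac{\ell D^p}{\epsilon}\Big)^{1/\alpha}\Big]\sum_{j\in S(\epsilon,G)}\bar\tau_j.$$

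Insert (6), replace $\epsilon$ by $2^l\epsilon$, and sum over the $l\ge0$ with $2^l\epsilon<GD$. This proves the bounds on $N(\epsilon)$ in (a) and (b). They are at most constant multiples of $(M/\epsilon)^{1/2+1/\alpha}$ and $(M/\epsilon)^{1/\alpha}$, respectively. Since $N(\epsilon)\ge k+1$ for every $\epsilon<\underline\theta_k$, the bounds on $\underline\theta_k$ follow after enlarging $\kappa$.

For (c), consider the indices with $\epsilon<\theta_j\le2\epsilon$ and $\gamma<\|g^j\|\le2\gamma$. If there are any, then $\epsilon<GD$ and $\gamma<G$. Strong convexity gives $\|d^j\|^2\le2\epsilon/(\nu\gamma)$, so

$$1/\bar\tau_j=\mathcal O\big((\epsilon^{1-p/2}\gamma^{p/2})^{-1/\alpha}\big).$$

By (6), their weights sum to $\mathcal O(\sqrt{\gamma/\epsilon})$. Their number is therefore $\mathcal O((\epsilon\gamma)^{-1/(2\alpha)})$.

We always have $\|g^j\|\ge\theta_j/D>\epsilon/D$. Summing over $\gamma=2^l\epsilon/D$, and then over the dyadic ranges of the gap, gives $N(\epsilon)=\mathcal O(\epsilon^{-1/\alpha})$. If $0\notin\partial^{\mathtt C}f(x)$ on $X$, compactness of the graph of $\partial^{\mathtt C}f$ over $X$ bounds $\|g^j\|$ away from zero. The sum over $\gamma$ can then start at a fixed positive number, and $N(\epsilon)=\mathcal O(\epsilon^{-1/(2\alpha)})$. ◀

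### A.3 Proof of Corollary 7

The function $\chi(v)=\inf\{\epsilon>0:v\in V(\epsilon,G)\}$ is finite and definable on $(f_\infty,f(x^0)]$. By (F3), it is monotone on some interval $(f_\infty,f_\infty+2\delta)$.

Let $v=f_\infty+h$ with $0<h<\delta$. Then $\chi\le\chi(v)$ on $(v-h,v)$ or on $(v,v+h)$, so that interval lies in $V(\epsilon,G)$ for every $\epsilon>\chi(v)$. Theorem 3 gives $h\le K^2\sqrt{GD\chi(v)}$, and $h\le K^2\chi(v)$ in the polyhedral case.

Put $h_k=f(x^k)-f_\infty>0$. We have $\theta_k\ge\chi(f(x^k))$. As $\theta_k\le GD$, inequality (7) shows that $h_k-h_{k+1}$ is at least a constant multiple of $\theta_k^{p/\alpha}$. Hence, for large $k$ and some $c>0$,

$$h_{k+1}\le h_k-ch_k^{1+s},$$

with $s=(2+\alpha)/\alpha$ in general and $s=1/\alpha$ in the polyhedral case. Convexity of $h\mapsto h^{-s}$ gives $h_{k+1}^{-s}\ge h_k^{-s}+cs$, so $h_k=\mathcal O(k^{-1/s})$. ◀

### A.4 Proof of Theorem 8

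Composing the representation of $\Psi$ with $H$ shows that $f$ satisfies (2). Fix an integer $r\ge1$. The constants below may depend on $r$ and the problem, but not on $\epsilon\in(0,1]$.

Cover $X$ by $\mathcal O(\epsilon^{-n/r})$ closed cubes of side $\epsilon^{1/r}$ that meet $X$. For such a cube $Q$, let $P$ be the Taylor polynomial of degree $r$ of $H$ at its center. There is $\eta=\mathcal O(\epsilon)$ such that $\|H-P\|\le\eta$ and $\|H'-P'\|\le\eta$ on $Q$.

If $X$ is definable, set $X_Q=X\cap Q$. Otherwise, enlarge $\eta$ so that the Taylor polynomials $P_i$ of $c_i$ satisfy $|c_i-P_i|\le\eta$ on $Q$, and set $X_Q=\{x\in Q:P_i(x)\le\eta\text{ for all }i\}$. In both cases $X_Q$ contains $X\cap Q$ and lies within distance $\mathcal O(\epsilon)$ of $X$. For the second case, take $\hat x$ with $c_i(\hat x)\le-s<0$ for all $i$. Convexity then gives $z+\frac{2\eta}{s+2\eta}(\hat x-z)\in X$ for every $z\in X_Q$.

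The functions

$$\varphi(x,e)=\Psi(P(x)+e)\quad\text{on}\quad Y=X_Q\times[-\eta,\eta]^m$$

belong to one tame family, parametrized by $Q$, $\eta$ and the polynomial coefficients. Under the last assumption of the theorem, this family is tame polyhedral.

Let $x^j\in Q$ and $\theta_j\le2\epsilon$. Clarke's chain rule [5, Thm. 2.3.10] gives $g^j=H'(x^j)^\top w$ for some $w\in\partial^{\mathtt C}\Psi(H(x^j))$. These vectors $w$ are uniformly bounded, and they are supergradients of $\Psi$ by (3). Put $e=H(x^j)-P(x^j)$. Then $\varphi(x^j,e)=f(x^j)$, and $(P'(x^j)^\top w,\,w)$ is a supergradient of $\varphi$ at $(x^j,e)$. Its norm is $\mathcal O(1)$ and its first component is within $\mathcal O(\epsilon)$ of $g^j$. Its gap over $Y$ is therefore $\mathcal O(\epsilon)$.

By Theorem 3, the values $f(x^j)$ with $\theta_j\le2\epsilon$ are covered by $\mathcal O(\epsilon^{-n/r})$ intervals of length $\mathcal O(\sqrt\epsilon)$, or $\mathcal O(\epsilon)$ in the polyhedral case. Only $\mathcal O(1)$ indices have $\theta_j>1$, by (7). Lemma 4 and the summation of A.2 give

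$$N(\epsilon)=\mathcal O(\epsilon^{-1/\alpha-1/2-n/r}),\qquad\text{respectively}\qquad N(\epsilon)=\mathcal O(\epsilon^{-1/\alpha-n/r}).$$

Since $r$ is arbitrary, the theorem follows. ◀

### A.5 Proof of Proposition 10

Assouad's theorem [1] implies that, since $p>1$, there are $n$ and a curve $\xi:[0,1]\to\mathbb R^n$ such that $\|\xi(t)-\xi(s)\|^p$ lies between two positive multiples of $|t-s|$. After scaling and translation, the curve lies in a ball $B(\hat x,r)$ with $B(\hat x,2r)\subset X$.

Define $\beta>0$ by $\rho=(1+\beta)\alpha/p$, and let $a=1+1/\beta$. Let $\Gamma$ interpolate $\xi$ affinely between the nodes $j^{-\beta}$, $j\ge1$, with $\Gamma(0)=\xi(0)$. The node interval containing $t>0$ has length comparable to $t^a$, so $\|\Gamma(t)-\xi(t)\|^p=\mathcal O(t^a)$. Thus $\Gamma$ is continuous, and there is $A\ge1$ such that, for $0\le s<t\le1$,

$$t-s\le A\|\Gamma(t)-\Gamma(s)\|^p+At^a,\qquad\|\Gamma_-'(t)\|\le At^{-a\alpha/p}. \tag{11}$$

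Here $\Gamma_-'$ is the left derivative. For a constant $L$ chosen below, set

$$f(x)=\min_{t\in[0,1]}F(x,t),\qquad F(x,t)=\frac tL+\|x-\Gamma(t)\|^p.$$

This function satisfies (2), with $\ell$ depending only on $\alpha$. Let $t_k$ be the active parameter for which $g^k=\nabla_xF(x^k,t_k)$, and write

$$R_k=\|x^k-\Gamma(t_k)\|^p,\qquad R_k'=\|x^{k+1}-\Gamma(t_k)\|^p.$$

Since $B(\Gamma(t_k),r)\subset X$ and $\langle g^k,x^k-\Gamma(t_k)\rangle\ge0$, we have $\theta_k\ge r\|g^k\|=rpR_k^{\alpha/p}$. If $t_k>0$, the left derivative of $F(x^k,\cdot)$ at $t_k$ is nonpositive, that is, $1/L\le\langle g^k,\Gamma_-'(t_k)\rangle$. By (11),

$$\theta_k\ge\frac{r}{AL}\,t_k^{a\alpha/p}. \tag{12}$$

In particular, the algorithm does not terminate while $t_k>0$. It remains to bound $t_k$ from below.

Rule (i) decreases the smooth function $F(\cdot,t_k)$ by at least $\frac\alpha p\bar\tau_k\theta_k$. Since $rpR_k^{\alpha/p}\le\theta_k\le pD^p$, this gives $R_k'\le(1-c)R_k$, with $c\in(0,1)$ independent of $L$. Choose $L=32A/c$.

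Let $\Delta=t_k-t_{k+1}$. Minimality of $t_{k+1}$ gives

$$R_{k+1}\le R_k'+\Delta/L. \tag{13}$$

If $\Delta>0$, then (11) and (13) imply

$$\Delta\le2A(R_k'+R_{k+1})+At_k^a\le4AR_k+\Delta/2+At_k^a.$$

So $\Delta\le8AR_k+2At_k^a$, whatever the sign of $\Delta$. For $W_k:=t_k-LR_k$, inequality (13) now yields

$$W_k-W_{k+1}\le2\Delta-cLR_k\le4At_k^a-16AR_k. \tag{14}$$

Start at $x^0=\Gamma(\bar t)$, where $\bar t\in(0,1]$ satisfies $aL\bar t^{\,a-1}\le4$. With $t_{-1}=W_{-1}=\bar t$ and $R_{-1}=R_{-1}'=0$, inequalities (13) and (14) also hold for $k=-1$. Monotonicity of the values gives $t_k\le Lf(x^k)\le\bar t$ for $k\ge0$.

If $W_k>0$, the mean value theorem gives $t_k^a\le W_k^a+a\bar t^{\,a-1}LR_k\le W_k^a+4R_k$. By (14) and $4A\bar t^{\,a-1}\le1/2$,

$$W_{k+1}\ge W_k-4AW_k^a\ge W_k/2.$$

By induction all $W_k$ are positive, and $W_{k+1}^{1-a}-W_k^{1-a}\le4A(a-1)2^a$. Hence $t_k\ge W_k\ge c_1(k+1)^{-\beta}$ for some $c_1>0$. Substituting in (12) and using $a\beta\alpha/p=\rho$ completes the proof. ◀
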